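# On the limit of the Halpern method with adaptive anchoring parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonexpansive map on a Hadamard space with nonempty fixed point set $F$, the Halpern iteration with adaptive anchoring parameters converges to a point of $F$, but not necessarily to the projection of the anchor $u$. We show that its limit lies within $\frac2\pi d(u,F)$ of the projection, and that $2/\pi$ is optimal already for proximal maps in the Euclidean plane. In complete CAT(−1) spaces the deviation is less than $\operatorname{artanh}(2/\pi)\approx0.7525$, however remote the anchor. Both bounds follow from the confinement of the orbit by a classical curve, the cochleoid. In Hilbert spaces and in the hyperbolic plane, this yields an exact description of the possible positions of anchor, projection and limit. We further show that the method always selects the projection if and only if the Hadamard space is an $\mathbb R$-tree, and that the limit can depend discontinuously on the anchor.

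**Keywords:** Halpern iteration; adaptive anchoring parameters; metric projection; CAT(κ) spaces; $\mathbb R$-trees

**MSC2020 Classification:** 47J26; 47H09; 53C23; 65J15

## 1. Introduction

Let $X$ be a Hadamard space and let $T:X\to X$ be a nonexpansive map with $F:=\mathrm{Fix}(T)\neq\emptyset$. Denote the metric projection onto $F$ by $P_F$.

The iteration of Halpern [3], started at its anchor $x_0=u$, is given by
$$x_{n+1}=\lambda_nu\oplus(1-\lambda_n)Tx_n .$$
One of its main virtues is that its limit is known in advance. For $\lambda_n=1/(n+2)$ it converges to $P_Fu$, as shown by Wittmann [9] in Hilbert spaces and by Saejung [7] in Hadamard spaces. It therefore solves best approximation problems as well as fixed point problems.

To accelerate the method in Hilbert spaces, He, Xu, Dong and Mei [5] chose the parameters adaptively. The same rule appears, in terms of resolvents, in the work of Suh, Park and Ryu [8], and a version with $x_0\ne u$ is studied in [4]. Pinto and Pischke [6] extended the rule to Hadamard spaces. Written with distances only, it reads
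$$\lambda_n:=\frac1{\varphi_n+1},\qquad \varphi_n:=\frac{d^2(u,Tx_n)-d^2(u,x_n)}{d^2(x_n,Tx_n)},\tag{$\mathrm{H_{adp}}$}$$
with $\lambda_n:=0$ if $Tx_n=x_n$. They proved that $(x_n)$ converges to a fixed point, which we denote by $Q_Tu$.

The adaptive parameters may be summable, and the limit may then differ from $P_Fu$ [5, Example 3.1]. The problem of identifying it is raised in [5, Remark 3.2]. The partial answer in [5, Theorem 4.1] represents the limit as the projection of $u$ onto the intersection of $F$ with a half-space, but that half-space depends on the limit itself. To our knowledge, the only a priori estimates available are those which follow from $d(x_n,p)\le d(u,p)$ for $p\in F$, namely
$$d(Q_Tu,P_Fu)\le d(u,F),\qquad d(u,Q_Tu)\le2\,d(u,F).\tag{1}$$
These hold equally for limits of iterations that have no anchor at all. We therefore ask: *does the adaptive method retain any of the selection property of Halpern's iteration, and if so, exactly how much?*

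Our first result is that, for $u\notin F$,
$$d(Q_Tu,P_Fu)<\frac2\pi\,d(u,F),\qquad d(u,Q_Tu)<C_*\,d(u,F),\tag{2}$$
where, writing $\operatorname{sinc}\alpha:=\sin\alpha/\alpha$ and $\operatorname{sinc}0:=1$,
$$C_*:=\max_{\pi/2\le\alpha\le\pi}\left|1-e^{i\alpha}\operatorname{sinc}\alpha\right|\approx1.2596 .$$
Negative curvature improves the selection. If $X$ is CAT(−1), then
$$\tanh d(Q_Tu,P_Fu)<\frac2\pi\tanh d(u,F),$$
so the deviation is bounded by an absolute constant. These estimates come from the cochleoid
$$\alpha\mapsto e^{i\alpha}\operatorname{sinc}\alpha=\frac1\alpha\int_0^\alpha e^{2it}\,dt,$$
the curve traced by the ergodic averages of a uniform rotation. We prove that, in comparison coordinates centred at any fixed point, no orbit of $(\mathrm{H_{adp}})$ can cross this curve (Theorem 3.2).

Second, we show that nothing more can be said in general. In Hilbert spaces and in the hyperbolic plane, the cochleoid and the obtuse angle at the projection characterize the triples $(u,P_Fu,Q_Tu)$ of distinct points that can occur (Theorem 3.5). All the above constants are thus optimal. Those in (2) remain optimal for proximal maps of convex functions on $\mathbb R^2$ (Proposition 4.1).

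Third, we determine the spaces in which nothing is lost. The identity $Q_T=P_F$ holds for all nonexpansive self-maps of $X$ with fixed points if and only if $X$ is an $\mathbb R$-tree (Theorem 3.7).

Finally, although $P_F$ is nonexpansive, $Q_T$ can be discontinuous on $\mathbb R^4$, with jumps arbitrarily close to $\frac2\pi d(u,F)$ (Proposition 4.2).

Section 2 collects the background and two lemmas. Section 3 contains the main results, and Section 4 treats proximal maps and the dependence on the anchor.

## 2. Preliminaries and basic lemmas

Our reference for metric geometry is [2]. Let $\kappa\le0$ and let $X$ be a complete CAT(κ) space. Every such space is a Hadamard space, that is, a complete CAT(0) space. We write $[x,y]$ for the geodesic segment from $x$ to $y$, and $\lambda x\oplus(1-\lambda)y$ for its point at distance $\lambda d(x,y)$ from $y$. Distance functions are convex along geodesics, and
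$$d^2(\lambda x\oplus(1-\lambda)y,z)\le\lambda d^2(x,z)+(1-\lambda)d^2(y,z)-\lambda(1-\lambda)d^2(x,y).\tag{CN}$$

Let $(M_\kappa,d_\kappa)$ be the model plane of curvature $\kappa$. For $x,y\ne p$, let $\angle^\kappa_p(x,y)$ be the comparison angle in $M_\kappa$ and $\angle_p(x,y)$ the Alexandrov angle. We use the following standard facts [2, Chapters II.1–II.3].

* **(A1)** The angle $\angle_p^\kappa(x,y)$ does not increase when $x$ and $y$ move towards $p$ along geodesics. It tends to $\angle_p(x,y)$ as both approach $p$.
* **(A2)** If $z\in[x,y]$ and $z\notin\{x,y,p\}$, then $\angle^\kappa_z(x,p)+\angle_z^\kappa(p,y)\ge\pi$.
* **(A3)** If $C$ is closed and convex, $p=P_Cu\ne u$ and $q\in C\setminus\{p\}$, then $\angle_p(u,q)\ge\pi/2$.
* **(A4)** For $x,y\neq p$, the initial slope of $d(y,\cdot)$ along the unit speed geodesic $[p,x]$ is $-\cos\angle_p(x,y)$.

Put $\operatorname{tn}_0r:=r$ and $\operatorname{tn}_\kappa r:=\tanh(\sqrt{-\kappa}\,r)$ for $\kappa<0$. Given $D>0$, we identify the point of $M_\kappa$ with polar coordinates $(r,\alpha)$ with
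$$\frac{\operatorname{tn}_\kappa r}{\operatorname{tn}_\kappa D}\,e^{i\alpha}\in\mathbb C.\tag{3}$$
For $\kappa<0$, this is a rescaled Klein model. In this chart $d_\kappa(0,1)=D$ and geodesics are straight segments. Rotations about $0$ and reflections in lines through $0$ are isometries.

Let $(x_n)$ be generated by $(\mathrm{H_{adp}})$. By [6, Lemmas 3.1, 3.2 and Theorem 3.12], $\varphi_n\ge n+1$ whenever $\varphi_n$ is defined, $d(x_n,p)\le d(u,p)$ for all $p\in F$, and $(x_n)$ converges to a point of $F$. Note that $\varphi_0=1$ if $u\notin F$. Put
$$\delta_n:=d(x_{n+1},Tx_n)=\lambda_nd(u,Tx_n).$$
The first part of the next lemma is contained in the proof of [6, Lemma 3.1]. The second part retains a term discarded there. Geometric growth of this kind was obtained for Lipschitz strongly monotone operators in [8, Theorem 7.2].

**Lemma 2.1.** *For all $n\in\mathbb N$:*

1. *$d(x_n,x_{n+1})\le\delta_n$.*
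2. *If $x_n,x_{n+1}\notin F$ and $d(Tx_n,Tx_{n+1})\le\mu\delta_n$ with $\mu\in[0,1]$, then $\varphi_{n+1}\ge1+\frac2{1+\mu}\varphi_n$. One may always take $\mu=1$.*

*Proof.* We may assume that $x_n\notin F$. By (CN) and the definition of $\varphi_n$,
$$d^2(x_n,x_{n+1})\le\lambda_n\big(d^2(u,x_n)+\varphi_nd^2(x_n,Tx_n)\big)-\lambda_n(1-\lambda_n)d^2(u,Tx_n)=\delta_n^2.$$
For the second part, put $r:=d(x_{n+1},Tx_{n+1})$ and $e:=d(Tx_n,Tx_{n+1})$. We have $d(u,Tx_n)=(\varphi_n+1)\delta_n$ and $d(u,x_{n+1})=\varphi_n\delta_n$. Hence (CN) gives
$$(\varphi_n+1)r^2\le d^2(u,Tx_{n+1})+\varphi_ne^2-\varphi_n(\varphi_n+1)\delta_n^2=\varphi_{n+1}r^2-\varphi_n(\delta_n^2-e^2).$$
Since $0<r\le\delta_n+e$, it follows that
$$\varphi_{n+1}\ge1+\varphi_n+\varphi_n\frac{\delta_n-e}{\delta_n+e}\ge1+\frac2{1+\mu}\varphi_n.$$
Finally, $e\le\delta_n$ by the first part and nonexpansivity. □

Our analysis is based on the function
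$$L(\rho,\alpha):=\frac{\sin\alpha}\rho-\alpha\qquad(\rho>0,\ 0\le\alpha\le\pi).$$
For $\alpha>0$, it is positive exactly when $\rho<\operatorname{sinc}\alpha$. Recall that $\operatorname{sinc}$ is decreasing on $[0,\pi]$ and that $\operatorname{sinc}\alpha>\cos\alpha$ on $(0,\pi]$. The next lemma reflects the fact that the tangent to a level curve of $L$ at $\rho e^{i\alpha}$ passes through $e^{2i\alpha}$.

**Lemma 2.2.** *Let $0<\alpha<\pi$, $\max\{0,\cos\alpha\}<\rho\le1$ and $\zeta:=\rho e^{i\alpha}$. Suppose that*
$$\xi=\zeta+s\zeta+t(\zeta-e^{2i\alpha})\quad\text{with }s,t\ge0\text{ and }|\xi|\le1.$$
*Then $\xi=re^{i\theta}$ with $r>0$ and $0<\theta\le\alpha$, the segments $[0,\xi]$ and $[1,\zeta]$ meet, and*
$$L(r,\theta)\le\max\{0,L(\rho,\alpha)\}.$$

*Proof.* Since $e^{2i\alpha}=2e^{i\alpha}\cos\alpha-1$, we have $\xi=t+b\zeta$ with
$$t+b=1+s+2t\Big(1-\frac{\cos\alpha}\rho\Big)\ge1.$$
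The inequality is strict if $t>0$. If $b\le0$, then $t>0$ and $|\xi|\ge t+b>1$, which is excluded. Thus $b>0$. This gives $r>0$, $0<\theta\le\alpha$ and $\xi/(t+b)\in[0,\xi]\cap[1,\zeta]$.

Consider the real linear functional
$$\ell(w):=\operatorname{Re}(we^{-i\alpha})+\frac{\rho-\cos\alpha}{\sin\alpha}\operatorname{Im}(we^{-i\alpha}).$$
We have $\ell(\zeta)=\ell(e^{2i\alpha})=\rho$, and so $\ell(\xi)\ge\rho$. Put
$$H(\tau):=\int_0^\tau\big(\ell(e^{2i\sigma})-\rho\big)\,d\sigma=\ell(e^{i\tau})\sin\tau-\rho\tau.$$
Then $H(0)=0$, $H(\alpha)=\rho L(\rho,\alpha)$ and $H(\theta)\ge\rho L(r,\theta)$.

The line $\{\ell=\rho\}$ meets the unit circle in at most one point besides $e^{2i\alpha}$, so $H'$ has at most one zero in $(0,\alpha)$. Moreover, $H'(0)=2(\cos\alpha-\rho)<0$. Hence $H$ attains its maximum on $[0,\alpha]$ at an endpoint, and the claim follows. □

## 3. Main results

Throughout this section, $X$ is a complete CAT(κ) space with $\kappa\le0$. Given distinct points $u,p\in X$, we put $D:=d(u,p)$ and, for $x\ne p$,
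$$\rho(x):=\frac{\operatorname{tn}_\kappa d(p,x)}{\operatorname{tn}_\kappa D},\qquad\alpha(x):=\angle^\kappa_p(u,x),\qquad L(x):=L(\rho(x),\alpha(x)).$$
In the chart (3), the points $0,1,\rho(x)e^{i\alpha(x)}$ form a comparison triangle for $p,u,x$.

We start with a single step of the iteration. The points $x,y,z$ below stand for $x_n,Tx_n,x_{n+1}$.

**Lemma 3.1.** *Let $x,y,z\in X$ satisfy*
$$z\in[u,y],\qquad d(p,y)\le d(p,x)\le D,\qquad d(x,z)\le d(y,z).$$
*Assume that $z\neq p$ and $\rho(z)>\cos\alpha(z)$. Then $x\ne p$, and:*

1. *If $\alpha(z)=\pi$, then $\alpha(x)=\pi$.*
2. *If $\alpha(z)<\pi$, then $\theta:=\alpha(z)-\angle^\kappa_p(x,z)$ satisfies $0<\theta\le\alpha(x)$ and $L(\rho(x),\theta)\le\max\{0,L(z)\}$.*

*Proof.* Write $\rho:=\rho(z)$ and $\alpha:=\alpha(z)$. Balls are convex, so $\rho\le1$ and hence $\alpha>0$. In particular $z\notin[u,p]$, so that $y\neq p$ and $x\ne p$.

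If $\alpha=\pi$, then $u,p,z,y$ lie on a geodesic in this order. Thus
$$d(p,x)\ge d(p,y)=d(p,z)+d(z,y)\ge d(p,z)+d(z,x).$$
So $z\in[p,x]$, and (A1) gives $\alpha(x)=\pi$.

Now let $\alpha<\pi$. The case $x=z$ is trivial, so assume $x\neq z$, whence $y\ne z$. Put $\zeta:=\rho e^{i\alpha}$ and $\gamma:=\angle^\kappa_z(u,p)$. In $M_\kappa$, the mirror image of $1$ in the line $\mathbb R\zeta$ is $e^{2i\alpha}$, so the foot of the perpendicular from $1$ to this line is $e^{i\alpha}\cos\alpha$. Since $\cos\alpha<\rho$, this foot lies on the same side of $\zeta$ as $0$. Therefore $0<\gamma<\pi/2$.

Let $g(\vartheta,t)$ be the third side of a triangle in $M_\kappa$ in which sides of lengths $d(p,z)$ and $t>0$ enclose the angle $\vartheta$. It is strictly increasing in $\vartheta$, and it is increasing in $t$ if $\vartheta\ge\pi/2$. By (A2),
$$d(p,x)\ge d(p,y)\ge g(\pi-\gamma,d(y,z))\ge g(\pi-\gamma,d(x,z)).$$
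Consequently
$$\angle_z^\kappa(p,x)\ge\pi-\gamma.\tag{4}$$

Choose a comparison triangle $0,\zeta,\xi$ for $p,z,x$, with $\xi$ in the closed half-plane that is bounded by $\mathbb R\zeta$ and contains $1$. By symmetry, $[\zeta,e^{2i\alpha}]$ makes the angle $\gamma$ with $[\zeta,0]$ in $M_\kappa$. Its prolongation beyond $\zeta$ thus makes the angle $\pi-\gamma$ with $[\zeta,0]$, and it enters that half-plane. By (4), $\xi$ lies in the sector between this prolongation and the prolongation of $[0,\zeta]$. That is,
$$\xi=\zeta+s\zeta+t(\zeta-e^{2i\alpha})\quad\text{for some }s,t\ge0.$$
Since $|\xi|=\rho(x)\le1$, Lemma 2.2 applies. It gives $\arg\xi=\theta>0$ and the inequality for $L$.

It remains to prove $\theta\le\alpha(x)$, which is a standard four-point comparison. Lemma 2.2 provides a point $\bar w\in[0,\xi]\cap[1,\zeta]$, and $\bar w\ne0$. Let $w\in[p,x]$ be the corresponding point. The CAT(κ) inequality gives $d(w,z)\le d_\kappa(\bar w,\zeta)$, so
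$$d(u,w)\ge d(u,z)-d(w,z)\ge d_\kappa(1,\bar w).$$
Hence $\theta\le\angle_p^\kappa(u,w)$, and this is at most $\alpha(x)$ by (A1). □

This yields the first main result.

**Theorem 3.2.** *Let $X$ be a complete CAT(κ) space with $\kappa\le0$, and let $T:X\to X$ be nonexpansive with a fixed point $p\ne u$. Let $x\notin\{u,p\}$ be an iterate of $(\mathrm{H_{adp}})$ with anchor $u$, or the limit $Q_Tu$. Then*
$$\operatorname{tn}_\kappa d(p,x)<\operatorname{sinc}\big(\angle^\kappa_p(u,x)\big)\cdot\operatorname{tn}_\kappa d(p,u).$$

*Proof.* By Lemma 2.1(1), each triple $(x_n,Tx_n,x_{n+1})$ satisfies the displayed hypotheses of Lemma 3.1. We show by induction that $x_n\in\{u,p\}$ or $\rho(x_n)<\operatorname{sinc}\alpha(x_n)$. This holds for $n=0$.

Suppose that it holds for $x:=x_n$ and fails for $z:=x_{n+1}$. Then $z\notin\{u,p\}$ and $\operatorname{sinc}\alpha(z)\le\rho(z)\le1$. As $z\ne u$, this forces $\alpha(z)>0$. Hence $L(z)\le0$ and $\rho(z)>\cos\alpha(z)$.

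By Lemma 3.1, $x\ne p$ and $\alpha(x)>0$, so $x\ne u$. The induction hypothesis gives $0<\rho(x)<\operatorname{sinc}\alpha(x)$. In particular $\alpha(x)<\pi$, so we are in case (2) of the lemma. There $\rho(x)<\operatorname{sinc}\alpha(x)\le\operatorname{sinc}\theta$, and we reach the contradiction
$$0<L(\rho(x),\theta)\le\max\{0,L(z)\}=0.$$

Now let $q:=Q_Tu\notin\{u,p\}$. By continuity, $\rho(q)\le\operatorname{sinc}\alpha(q)$. Suppose that equality holds. Then $0<\alpha(q)<\pi$, $L(q)=0$ and $\rho(q)>\cos\alpha(q)$. For all large $n$, Lemma 3.1(2) therefore applies to the $n$-th step, with angles $\theta_n\le\alpha(x_n)$ that tend to $\alpha(q)$. Near $(\rho(q),\alpha(q))$ we have $\partial_\alpha L=\cos\alpha/\rho-1<0$. So for all large $n$,
$$0<L(x_n)\le L(\rho(x_n),\theta_n)\le L(x_{n+1}).$$
This contradicts $L(x_n)\to0$. □

**Corollary 3.3.** *Let $X$ be a Hadamard space, let $T:X\to X$ be nonexpansive with $F\ne\emptyset$, and let $u\notin F$. Then*
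$$d(Q_Tu,P_Fu)<\frac2\pi\,d(u,F)\quad\text{and}\quad d(u,Q_Tu)<C_*\,d(u,F).$$
*If $X$ is CAT(κ) with $\kappa<0$, then moreover*
$$\operatorname{tn}_\kappa d(Q_Tu,P_Fu)<\frac2\pi\operatorname{tn}_\kappa d(u,F),\quad\text{and hence}\quad d(Q_Tu,P_Fu)<\frac{\operatorname{artanh}(2/\pi)}{\sqrt{-\kappa}}.$$

*Proof.* Take $p:=P_Fu$. We may assume that $q:=Q_Tu\ne p$. By (A1) and (A3), $\alpha(q)\ge\pi/2$. Theorem 3.2 then gives $\rho(q)<\operatorname{sinc}\alpha(q)\le2/\pi$, which proves the bounds on $d(q,p)$. For $\kappa=0$ we have $d(u,q)=D\,|1-\rho(q)e^{i\alpha(q)}|$. This expression is strictly increasing in $\rho(q)$ because $\cos\alpha(q)\le0$, so it is less than $C_*D$. □

For the converse, we use maps that rotate slowly about $p$. We work in the chart (3), with $p=0$ and $u=1$. The next lemma says that the corresponding steps conserve $L$ to first order.

**Lemma 3.4.** *Let $S$ be a compact subset of $\{\rho e^{i\tau}\mid0<\rho<1,\ 0<\tau<\pi\}\subseteq M_\kappa$. There are $C,\eta_0>0$ with the following property. If $x_n=\rho e^{i\tau}\in S$ and $Tx_n=e^{i\eta}x_n$ with $0<\eta\le\eta_0$, then $x_{n+1}=\rho'e^{i\tau'}$ satisfies*
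$$\frac\eta3\le\tau'-\tau\le\eta\quad\text{and}\quad|L(x_{n+1})-L(x_n)|\le C\eta\,(\tau'-\tau).$$

*Proof.* Write $x:=x_n$, $y:=e^{i\eta}x$ and $z:=x_{n+1}$. Let $V$ be the velocity of $\eta\mapsto y$ at $\eta=0$, and let $\nu$ be the gradient of $d_\kappa(1,\cdot)$ at $x$. Gradients, norms and inner products refer to the Riemannian metric. Since $0<\tau<\pi$, we have $\langle V,\nu\rangle>0$. In
$$\lambda_n=\frac{d_\kappa^2(x,y)}{d_\kappa^2(x,y)+d_\kappa^2(1,y)-d_\kappa^2(1,x)}=\frac{\eta^2\|V\|^2+O(\eta^3)}{2\eta\,d_\kappa(1,x)\langle V,\nu\rangle+O(\eta^2)},$$
numerator and denominator are smooth in $(x,\eta)$. Thus $z$ extends to a smooth function of $(x,\eta)$ near $S\times\{0\}$. At $\eta=0$ we have $z=x$ and
$$\partial_\eta z=V-\frac{\|V\|^2}{2\langle V,\nu\rangle}\,\nu.$$
The inner product of this vector with $V$ is $\|V\|^2/2$, and $V$ is orthogonal to the radial direction. Hence, uniformly on $S$,
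$$\tau'=\tau+\eta/2+O(\eta^2),\qquad\rho'=\rho+O(\eta).$$
As $z\in[1,y]$, the Euclidean areas of the triangles $0,1,z$ and $0,z,y$ add up to that of $0,1,y$. This means that
$$\frac{\sin(\tau+\eta)}{\rho'}=\frac{\sin\tau'}\rho+\sin(\tau+\eta-\tau').$$
Expanding both sides gives
$$\frac{\sin\tau'}{\rho'}+\frac{\eta\cos\tau}{2\rho}=\frac{\sin\tau}\rho+\frac{\eta\cos\tau}{2\rho}+\frac\eta2+O(\eta^2).$$
So $L(z)-L(x)=O(\eta^2)$, and both claims follow. □

We can now prove the second main result.

**Theorem 3.5.** *Let $X$ be a real Hilbert space (with $\kappa=0$) or the plane $M_\kappa$ with $\kappa<0$. Let $u,p,q\in X$ be pairwise distinct, and put $\beta:=\angle_p(u,q)$. The following are equivalent:*

1. *There is a nonexpansive $T:X\to X$ with $F\ne\emptyset$, $P_Fu=p$ and $Q_Tu=q$.*
2. *$\beta\ge\pi/2$ and $\operatorname{tn}_\kappa d(p,q)<\operatorname{sinc}\beta\cdot\operatorname{tn}_\kappa d(p,u)$.*

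*In particular, none of the constants in Corollary 3.3 can be decreased.*

*Proof.* That (1) implies (2) follows from (A3) and Theorem 3.2.

Assume (2). In the Hilbert case, we may precompose with the projection onto the plane through $u,p,q$. So let $X=M_\kappa$, with $p=0$, $u=1$ and $q=\rho(q)e^{i\beta}$. Then $\pi/2\le\beta<\pi$ and $L(q)>0$.

The function $c(a):=\tan a-a$ is an increasing bijection from $(0,\pi/2)$ onto $(0,\infty)$. Choose $a_1<a_2$ in $(0,\pi/2)$ with $c(a_1)<L(q)<c(a_2)$. For $a\in[a_1,a_2]$ and $0<\varepsilon<2a_1/\pi$, define
$$h(\tau):=\max\{2a-\tau,\ \tau+\varepsilon(\beta-\tau)\},\qquad T\big(\rho e^{i(\beta\pm\phi)}\big):=\rho e^{ih(\beta-\phi)}\quad(0\le\phi\le\pi).$$
The map $T$ preserves distances from $0$. Since $h$ is $1$-Lipschitz, it does not increase angles at $0$. Hence $T$ is nonexpansive. We have $h(\beta)=\beta$, and $|h(\beta-\phi)-\beta|<\phi$ for $\phi>0$. So $F$ is the ray from $0$ through $q$, and $P_Fu=0$ because $\beta\ge\pi/2$.

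Since $Tu=e^{2ia}$ and $\varphi_0=1$, we get $x_1=e^{ia}\cos a$ and $L(x_1)=c(a)$. Points with argument $\tau\in[a,\beta)$ are rotated by the angle $\varepsilon(\beta-\tau)\le\varepsilon\pi$. Apply Lemma 3.4 to
$$S:=\{\rho e^{i\tau}\mid a_1\le\tau\le\beta,\ 0\le L(\rho,\tau)\le c(a_2)+1\},$$
and fix $\varepsilon$ so small that $\varepsilon\pi\le\eta_0$ and
$$C\pi^2\varepsilon<\min\{1,\ c(a_1),\ L(q)-c(a_1),\ c(a_2)-L(q)\}.$$
By induction, all $x_n$ with $n\ge1$ lie in $S$, and their arguments $\tau_n\ge a$ satisfy
$$0<\beta-\tau_n\le\pi(1-\varepsilon/3)^{n-1},\qquad|L(x_n)-c(a)|\le C\pi\varepsilon(\tau_n-a).$$
Likewise, $|L(Q_Tu)-L(x_n)|\le C\pi\varepsilon(\beta-\tau_n)$, so $L(x_n)$ converges uniformly in $a$. Each $x_n$ depends continuously on $a$. Hence $a\mapsto L(Q_Tu)$ is continuous, and it differs from $c(a)$ by at most $C\pi^2\varepsilon$. By the intermediate value theorem, $L(Q_Tu)=L(q)$ for some $a$. Both points have argument $\beta$, so $Q_Tu=q$. □

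The anchor is essential for the improvement over (1). To see this, take $h(\tau):=\tau+\varepsilon(\beta-\tau)$ in the above construction. The Krasnoselskii–Mann iteration $y_{n+1}=\frac12y_n\oplus\frac12Ty_n$ with $y_0=1$ then converges to $e^{i\beta}\prod_n\cos(\eta_n/2)$, where $\eta_n=\varepsilon\beta(1-\varepsilon/2)^n$. This limit tends to $e^{i\beta}$ as $\varepsilon\to0$, so neither constant in (1) can be improved for that iteration.

We turn to the spaces in which the projection is always selected. Recall that an $\mathbb R$-tree is a geodesic space in which every geodesic triangle is a (possibly degenerate) tripod.

Let $c,\tilde c$ be unit speed geodesics issuing from a point $o$ of a Hadamard space with Alexandrov angle $\omega\in(0,\pi)$. For small $s>0$, consider the convex functions
$$a_s(t):=\frac{d(\tilde c(s),c(st))}s\qquad(0\le t\le2).\tag{5}$$
By (A1), they converge pointwise to $a_0(t):=|e^{i\omega}-t|$ as $s\to0$. Since $a_0$ is continuously differentiable, convexity implies that the $a_s$ and their left derivatives $a_s'$ converge to $a_0$ and $a_0'$, uniformly on compact subsets of $(0,2)$.

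**Lemma 3.6.** *A Hadamard space that is not an $\mathbb R$-tree contains two geodesics issuing from one point with Alexandrov angle in $(0,\pi/2)$.*

*Proof.* Suppose first that all angles are $0$ or $\pi$. Let $m$ be the projection of a point $v$ onto a segment $[x,y]$. By (A4), the convex function $d(v,\cdot)$ has only the slopes $\pm1$ along $[x,y]$. So $d(v,z)=d(v,m)+d(m,z)$ for all $z\in[x,y]$, and the triangle $v,x,y$ is a tripod. The space is then an $\mathbb R$-tree.

Hence some angle $\omega\in(0,\pi)$ occurs. With the notation (5), (A4) gives
$$\cos\angle_{c(s)}(o,\tilde c(s))=a_s'(1)\to a_0'(1)=\sin(\omega/2)\in(0,1).$$
For small $s$, this angle is as required. □

**Theorem 3.7.** *A Hadamard space $X$ is an $\mathbb R$-tree if and only if $Q_Tu=P_Fu$ for every nonexpansive $T:X\to X$ with $F\neq\emptyset$ and every $u\in X$.*

*Proof.* An $\mathbb R$-tree is CAT(κ) for every $\kappa$, so one direction follows from Corollary 3.3 by letting $\kappa\to-\infty$.

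Suppose that $X$ is not an $\mathbb R$-tree. By Lemma 3.6, we may take $o,c,\tilde c$ as above with $b:=\cos\omega\in(0,1)$. Choose $\mu\in(0,1)$ such that $a_0'(t)<\mu$ and $1-t<\mu a_0(t)$ on $[b,1]$. Put
$$\Pi:=\prod_{n\ge0}\Big(1+\Big(\frac{1+\mu}2\Big)^n\Big)^{-1}>0,\qquad\varepsilon:=\frac{\Pi(1-b)}3.$$
Since $a_0(t)a_0'(t)=t-b$, we can fix $s$ such that $a:=a_s$ satisfies
$$a(t)>0,\quad a'(t)\le\mu,\quad1-t\le\mu a(t),\quad|a(t)a'(t)-(t-b)|\le\varepsilon\qquad(t\in[b,1]).\tag{6}$$
The iteration is invariant under scaling of the metric, so we may assume $s=1$.

Let $u:=\tilde c(1)$ and $Tx:=c(\min\{d(o,x),1\})$. This map is nonexpansive, and $F=c([0,1])$. Put $t_n:=d(o,x_n)\le1$. Then $t_0=1$, $Tx_n=c(t_n)$ and $\delta_n=\lambda_na(t_n)$.

Suppose that $t_0,\dots,t_n\in[b,1]$, and let $j\le n$. Along $[c(t_j),u]$, the function $d(o,\cdot)$ is convex, and by (A4) its initial slope is $-\cos\angle_{c(t_j)}(o,u)=-a'(t_j)$. Therefore
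$$-\lambda_ja(t_j)a'(t_j)\le t_{j+1}-t_j\le\lambda_j(1-t_j).\tag{7}$$
By (6), it follows that $d(Tx_j,Tx_{j+1})\le\mu\delta_j$. Lemma 2.1(2) now gives $\varphi_j\ge(2/(1+\mu))^j$ for all $j\le n$ with $x_j\notin F$, so that $\prod_{j\le n}(1-\lambda_j)\ge\Pi$. From (6) and (7) we also get
$$t_{j+1}-b+\varepsilon\ge(1-\lambda_j)(t_j-b+\varepsilon).$$
Thus $t_{n+1}-b+\varepsilon\ge\Pi(1-b)=3\varepsilon$.

By induction, $t_n\in[b+2\varepsilon,1]$ for all $n$. So $Q_Tu=c(t)$ with $t\in[b+2\varepsilon,1]$. By (6), $a'(t)>0$, and therefore $c(t)$ is not the point of $F$ nearest to $u$. □

## 4. Proximal maps and dependence on the anchor

In optimization, and in the experiments of [6], the method is applied to proximal maps
$$\mathrm{Prox}_f(x)=\operatorname{argmin}_y\Big\{f(y)+\tfrac12d^2(x,y)\Big\},$$
whose fixed points are the minimizers of $f$. We show that the constants in (2) do not improve for this class. The functions used are modelled on the planar building blocks of Baillon's example [1].

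**Proposition 4.1.** *For every $\beta\in[\pi/2,\pi)$ there are proper, convex, lower semicontinuous functions $f_k$ on the Euclidean plane $\mathbb C$, all with set of minimizers $F=[0,\infty)e^{i\beta}$, such that for $u=1$*
$$P_Fu=0\quad\text{and}\quad\lim_{k\to\infty}Q_{\mathrm{Prox}_{f_k}}u=e^{i\beta}\operatorname{sinc}\beta.$$

*Proof.* For $k\ge2$ put
$$f_k\big(re^{i(\beta-\phi)}\big):=k^{-2}r^2(\phi/\pi)^k\qquad(r\ge0,\ 0\le\phi\le\pi),$$
and let $f_k:=+\infty$ off this closed half-plane. The Hessian of a function $rg(\phi)$ has the eigenvalues $0$ and $(g+g'')/r$. So $\sqrt{f_k}$ is convex, and hence so is $f_k$. Lower semicontinuity and the claims on $F$ are clear. Let $T:=\mathrm{Prox}_{f_k}$.

For $y=re^{i(\beta-\phi)}$ in the open half-plane,
$$y+\nabla f_k(y)=y\Big(1+\sigma\Big(\frac{2\phi}k-i\Big)\Big),\qquad\sigma:=\frac{(\phi/\pi)^{k-1}}{k\pi}.$$
By the intermediate value theorem in $\phi$, every $x\ne0$ with $0\le\arg x<\beta$ has this form for some $y$ with $\arg x<\arg y<\beta$. Then $Tx=y$ and $\arg y-\arg x\le\sigma$. Inverting the factor gives
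$$Tx=x\big(1+\eta(i-\chi)\big),\qquad0<\eta\le\sigma,\qquad\chi=\frac{2\phi}k+\sigma\Big(1+\frac{4\phi^2}{k^2}\Big).$$
Here $\sigma$ and $\chi$ are $O(1/k)$, uniformly in $x$. Since $x_{n+1}\in[1,Tx_n]$, all iterates $x_n=\rho_ne^{i\tau_n}$ satisfy $\rho_n>0$ and $0\le\tau_n<\beta$. By Theorem 3.2, $\rho_n\le\operatorname{sinc}\tau_n$.

Fix $\varepsilon\in(0,1/2)$ and consider one step, from $x=\rho e^{i\tau}$ to $z=\rho'e^{i\tau'}$. We have $\rho-\cos\tau\le1-\cos\tau\le\tan(\beta/2)\sin\tau$. Hence for all large $k$, independently of the step, $\sigma,\chi\le\varepsilon$ and
$$\lambda=\frac{|Tx-x|^2}{2\langle Tx-x,Tx-1\rangle}=\frac{\eta\rho(1+\chi^2)}{2\big(\sin\tau-\chi(\rho-\cos\tau)+\eta\rho(1+\chi^2)\big)}\le\frac{(1+\varepsilon)\eta\rho}{2(\sin\tau+\eta\rho)}.$$
From $z/x=\lambda e^{-i\tau}/\rho+(1-\lambda)(1-\eta\chi+i\eta)$ we obtain
$$\operatorname{Im}(z/x)\ge(1-\varepsilon)\eta/2,\qquad\rho'\ge\rho\operatorname{Re}(z/x)\ge\rho-\varepsilon\eta-\lambda(\rho-\cos\tau).$$
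In particular $\tau'>\tau$, while $\tau'\le\arg Tx\le\tau+\varepsilon$. For $\tau>0$, the bound $\rho\le\operatorname{sinc}\tau$ gives
$$\lambda(\rho-\cos\tau)\le(1+\varepsilon)\frac\eta2\cdot\frac{\operatorname{sinc}\tau-\cos\tau}\tau=(1+\varepsilon)\frac\eta2\,|\operatorname{sinc}'\tau|.$$
For $\tau=0$ the left-hand side is nonpositive, so the resulting bound holds there too. If $\rho'<\rho$, then $\tau'-\tau\ge\operatorname{Im}(z/x)\ge(1-\varepsilon)\eta/2$. Thus, whether or not $\rho'<\rho$,
$$\rho-\rho'\le\frac{(1+\varepsilon)|\operatorname{sinc}'\tau|+2\varepsilon}{1-\varepsilon}\,(\tau'-\tau).$$
Summing over the steps produces a Riemann sum of mesh at most $\varepsilon$. Hence, uniformly in $n$,
$$1-\rho_n\le\int_0^\beta|\operatorname{sinc}'\tau|\,d\tau+O(\varepsilon)=1-\operatorname{sinc}\beta+O(\varepsilon).$$
So $Q_Tu\in F$ has modulus between $\operatorname{sinc}\beta-O(\varepsilon)$ and $\operatorname{sinc}\beta$. □

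Our last result shows that the whole deviation can disappear under an arbitrarily small change of the anchor. The proof uses the summation by parts familiar from the Eneström–Kakeya theorem.

**Proposition 4.2.** *Let $T$ be a nonexpansive map on a real Hilbert space $H$ with $F\ne\emptyset$, and define $S(x,v):=(Tx,e^iv)$ on $H\times\mathbb C$. Then for all $u\in H$,*
$$Q_S(u,0)=(Q_Tu,0)\qquad\text{and}\qquad Q_S(u,v_0)=(P_Fu,0)\quad\text{for every }v_0\ne0.$$

*Proof.* The first identity is clear, and $\mathrm{Fix}(S)=F\times\{0\}$. Let $v_0\ne0$. Write $v_n$ for the second components of the iterates for $S$, and $\varphi_n$ for their parameters. As long as these are defined, put
$$W_k:=\prod_{j<k}(1+1/\varphi_j),\qquad w_0:=1,\qquad w_{k+1}:=W_k/\varphi_k.$$
Then $w_1=w_0$, and $w_{k+2}/w_{k+1}=(\varphi_k+1)/\varphi_{k+1}\le1$ by Lemma 2.1(2). The recursion reads $W_{k+1}v_{k+1}=w_{k+1}v_0+e^iW_kv_k$, so that $e^{-in}W_nv_n=v_0\sum_{k\le n}w_ke^{-ik}$. Summation by parts gives
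$$\operatorname{Re}\frac{(1-e^{-i})e^{-in}W_nv_n}{v_0}=\sum_{k<n}(w_k-w_{k+1})\big(1-\cos(k+1)\big)+w_n\big(1-\cos(n+1)\big).$$
The right-hand side is positive. By induction, $v_n\neq0$ and $\varphi_n$ is defined for all $n$.

Suppose that $\sum\lambda_n<\infty$. Then $(W_n)$ is bounded and $w_n\to0$, so some difference $w_k-w_{k+1}$ is positive. The right-hand side then stays bounded away from $0$, contradicting $v_n\to0$. Hence $\sum\lambda_n=\infty$. In this case the adaptive iteration in a Hilbert space converges to the projection of its anchor [5, Theorem 4.1(iii)], which here is $(P_Fu,0)$. □

Taking for $T$ the planar maps of Theorem 3.5, we obtain for every $c\in(0,2/\pi)$ a nonexpansive map $S$ on $\mathbb R^4$ and a point $w\notin\mathrm{Fix}(S)$ at which $Q_S$ has a jump of size $c\,d(w,\mathrm{Fix}(S))$.
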